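# Deep, Skinny Neural Networks Have Bad Valleys up to Width 3n/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** An architecture is useful only if it contains an accurate model and a search can reach that model. For fully connected networks with $n$ inputs, one output and unlimited depth, the first requirement is met in the uniform norm from width $n+1$ on. We show that the second has a different threshold. Take a strictly increasing activation function such as tanh or leaky ReLU. If the width $w\ge5$ satisfies $n<w\le\lceil 3n/2\rceil$, then a dense open set of target functions have bad valleys that cannot be escaped by adding any number of layers. If $w\ge\lceil 3n/2\rceil+3$, then no target has one. The obstruction is an integer, related to the Borromean rings, that is conserved even when weight matrices become singular. We also find such valleys for ReLU up to width $\lceil 3n/2\rceil$, and for non-monotone activations such as GELU up to width $2n-1$.

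## 1 Introduction

Two things can go wrong when a neural network is too narrow. The architecture may contain no accurate model. Or it may contain one that cannot be reached from the current weights without first making the error much worse. In either case one would like to know whether more depth can repair the problem.

The first failure is well understood. Johnson [11] proved that networks with $n$ inputs, a monotone activation function and width at most $n$ are not universal approximators at any depth, because their level sets cannot close up. Width $n+1$ is enough [8]. Johnson also observes that the ability to find a model may matter more than the ability to express it, and proposes looking for further topological constraints. This leads us to ask whether topology constrains *paths* of networks, independently of depth, at widths where it no longer constrains the functions they approximate.

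In this paper we show that it does, and we locate the end of the constraint to within two widths. With $100$ inputs, for example, tanh networks are universal from width $101$. At every width from $101$ to $150$ there are nearly accurate networks that can be improved only by crossing a large barrier, however many layers are added. From width $153$ on, any network can be deepened and then moved to an arbitrarily accurate one while its error rises by an arbitrarily small amount.

Johnson's proof writes a generic network as an injective map followed by a projection, and removes singular weight matrices by a perturbation. A path of networks cannot be perturbed off the singular matrices, since they form a hypersurface. They are central to both halves of our result. Below the threshold we need an invariant that survives them, and above it we escape by passing through one.

After reviewing earlier work in Section 2 and fixing notation in Section 3, we state the results in Section 4. Sections 5 to 8 prove the main theorem, Section 9 treats other activation functions, and Section 10 concludes.

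## 2 Related Work

The least width needed for universal approximation has been studied by many authors [3, 8, 10, 11, 12]. The closest paper to ours in method is that of Ren and Lim [19], who show that monotone networks of width $n$ cannot separate linked classes in $\mathbb R^n$, and that non-monotone activations can unlink them. Like them, we join an activation function to the identity by a straight line. In our setting the data are unlinked and the width is universal. For monotone activations, the obstruction lies in the motion of the data through the layers.

Bad valleys have mostly been studied at a fixed depth. Venturi, Bandeira and Bruna [21] treat one hidden layer. Nguyen [15] and Li, Ding and Sun [14] rule out bad valleys or basins when some layer has as many neurons as there are samples, and [14] gives narrower shallow networks with bad basins. Topological obstructions to training appear in Esmaeili et al. [6], for encoders with a curved latent space, and in Nurisso et al. [16], through conservation laws of gradient flow. We know of no earlier threshold, in terms of the input dimension, for valleys that survive arbitrary deepening. Deepening by identity layers is the operation used in Net2Net [2].

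Several tools are borrowed. The triple linking number is Milnor's, extended to higher dimensions by Haefliger [7] and Koschorke [13], and our formula for it is of the type given by Polyak and Viro [18]. The Borromean spheres are Haefliger's, and the passage between such links and loops of embeddings is studied by Budney [1]. Lemma 3 is a version with a parameter of known results on approximating flows [4, 5, 10]. Section 8 uses a general position argument of Sauer, Yorke and Casdagli [20], and shadows in the manner of Zeeman [22].

## 3 Terminology and Notation

Let $I=[0,1]$. A *target* is a continuous function $f:I^n\to\mathbb R$. The width $w$ is always greater than $n$. We write points of $\mathbb R^w$ as $(q,p)\in\mathbb R\times\mathbb R^{w-1}$ and call $\pi(q,p)=q$ the *height*. Inputs enter through $\iota(x)=(0,x,0,\dots,0)$.

The activation function $\varphi$ is continuous and piecewise $C^1$, and in particular locally Lipschitz. If $\varphi'(c)$ exists and is nonzero, put
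$$\varphi_{c,\eta}(x)=\frac{\varphi(c+\eta x)-\varphi(c)}{\eta\,\varphi'(c)}\quad(0<\eta\le1),\qquad \varphi_{c,0}(x)=x.$$
For $\eta>0$ this is an ordinary neuron with rescaled weights. It tends to the identity, uniformly on compact sets, as $\eta\to0$.

A *layer* is either an affine map $\mathbb R^w\to\mathbb R^w$, of any rank, or an *activation layer*, which applies some $\varphi_{c,\eta}$ to each coordinate. Each coordinate has its own $c$ and $\eta$. A *network* $N$ is a finite sequence of layers. Their composition is $G_N$, the function computed is $F_N=\pi\circ G_N\circ\iota$, and the *error* is
$$E(N)=\max_{I^n}|F_N-f|.$$

A *deformation* is a finite sequence of moves of two kinds. We may vary the affine layers and the numbers $\eta$ continuously, or we may insert or delete an identity layer anywhere.

Every path of weights in an ordinary network of width at most $w$ is a deformation. Conversely, in a deformation we can make all insertions at the start, omit the deletions, and replace every $\eta$ by $\max(\eta,\eta_0)$. The result is a path of weights in one deeper ordinary network. For small $\eta_0$ it computes nearly the same functions.

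We call $\varphi$ *flexible* if it is a leaky ReLU with slope $\alpha>0$, $\alpha\ne1$, or if it is $C^2$ near a point where $\varphi'\varphi''\ne0$. Thus leaky ReLU, tanh, sigmoid, softplus and ELU are flexible and strictly increasing. GELU, SiLU and sine are flexible and not monotone.

A *diffeotopy* is a family of diffeomorphisms of Euclidean space that starts at the identity and is continuous and piecewise smooth in time. A *link* is a smooth embedding of a disjoint union of closed manifolds. A link of spheres is *trivial* if it extends to an embedding of disjoint disks of positive codimension. We use two standard facts [9, Chapter 8; 17]:

- A smooth isotopy of a compact submanifold of an open set extends to a diffeotopy with compact support in that set.
- Any two embeddings of a disjoint union of disks, of positive codimension in a connected open set, are related by such a diffeotopy. This is the *disk theorem*.

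## 4 Outline of the Main Result

**Definition 1.** If $E(N)<c$, the *$c$-valley* of $N$ is the set of networks reached from $N$ by deformations along which $E<c$. A valley is a *trap* if the infimum of $E$ on it is positive.

The widths we consider are universal, so the infimum of $E$ over all networks is zero. A trap therefore gives a bad valley, in the usual sense, at every sufficiently large depth.

**Definition 2.** A width has *high barriers* if for every $a\in(0,1/8)$ there are a target with $|f|\le1$ and a network $N$ with $E(N)<2a$ such that every deformation from $N$ to an error below $a$ passes through an error of at least $1/4$.

**Theorem 1.** *Let $\varphi$ be flexible and strictly increasing, and let $w>n$.*

*(a) If $5\le w\le\lceil 3n/2\rceil$, then width $w$ has high barriers, and every target in a dense open subset of $C(I^n)$ has a trap.*

*(b) If $w\ge\lceil 3n/2\rceil+3$, then no target has a trap. That is, for every target, network $N$ and $\varepsilon>0$, some deformation from $N$ keeps the error below $E(N)+\varepsilon$ and ends with error below $\varepsilon$.*

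**Theorem 2.** *A width $w>n$ also has high barriers in each of these cases:*

*(a) $\varphi$ is ReLU and $11\le w\le\lceil 3n/2\rceil$;*

*(b) $\varphi$ is flexible and not monotone, and $w\le 2n-1$.*

In particular, monotonicity cannot be dropped from Theorem 1(b) when $n\ge8$.

For Theorem 1(a), place three spheres in the domain and ask for three different output values on them. The spheres enter the network far apart and leave it at different heights. Their passage through the layers is therefore a loop in a space of configurations, and this loop has a triple linking number. Reflections preserve triple linking numbers, and Lemma 6 deduces from this that the number survives singular matrices. Lemma 7 shows that it vanishes once the network separates a ball containing the first sphere from the third sphere. Lemma 8 shows that it need not vanish otherwise.

For Theorem 1(b), view the network as an embedding of the cube whose height is the output. Heights cannot be changed freely, because some points lie directly above others. We remove these pairs in two stages and reverse the vertical direction in between. The main requirement is that no three points lie on a vertical line, which is where the ratio $3/2$ enters.

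## 5 Following a diffeotopy with a network

**Lemma 3.** *Let $\varphi$ be flexible and let $G_t$ be a diffeotopy of $\mathbb R^w$. For every compact $K$ and $\delta>0$ there is a path of networks $N_t$, with $N_0$ made of identity layers, such that $|G_{N_t}-G_t|<\delta$ on $K$ for all $t$.*

*Proof.* Call a continuous vector field $V$ *available* if the following holds for every compact $K$, every $\varepsilon>0$ and all sufficiently small $\tau>0$. Some path of networks starts with identity layers, moves points of $K$ by at most $\varepsilon$ throughout, and ends within $\varepsilon\tau$ of $z+\tau V(z)$ on $K$.

Let $\mathcal V$ be the set of $V$ for which $V$ and $-V$ are available. It is a vector space, it contains the affine fields, and it is closed under locally uniform limits. It is also invariant under conjugation by orientation-preserving affine maps, since such a map and its inverse can be switched on together.

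If a smooth time-dependent field lies in $\mathcal V$ at each time, then its flow satisfies the conclusion of the lemma on any compact set where it is defined. To see this, make the field piecewise constant in time and run Euler's method with the networks above as steps, switching them on one after another. The usual error estimate applies. Commutators of flows for time $\sqrt\tau$ then show that the smooth fields in $\mathcal V$ are closed under Lie brackets. It remains to show that $\mathcal V$ contains all polynomial fields.

We first show that $z_1^2\partial_1\in\mathcal V$. If $\varphi$ is $C^2$ near $c$ and $\varphi'(c)\varphi''(c)\ne0$, then
$$\varphi_{c,\eta}(x)=x+\eta\,\frac{\varphi''(c)}{2\varphi'(c)}\,x^2+o(\eta).$$
Conjugating by a half-turn in the $(z_1,z_2)$-plane gives the other sign.

For leaky ReLU, the maps $\varphi_{1,\eta}$ and $x\mapsto-\varphi_{-1,\eta}(-x)$ are inverse to each other for every $\eta$. They can therefore be switched on together without moving any point. After conjugating by a translation, we obtain a leaky ReLU $\rho_b$ with corner at any $b$, followed by its inverse. The map $\rho_b^{-1}(\rho_b(x)+r)$ moves points to the right of $b$ by $r$ and points to the left by $r/\alpha$. The exceptions are points within $O(|r|)$ of $b$, which move by $O(|r|)$.

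Take integers $R,k$ and compose these maps over $b=j/k$, $|j|\le Rk$, with $r=\tau b/k$. For fixed $k$ and small $\tau$ of either sign, a point $|x|<R$ moves by
$$\tfrac12\tau(1-1/\alpha)(x^2-R^2)+O(|\tau|/k).$$
Taking $k$ large and correcting by a translation gives $z_1^2\partial_1\in\mathcal V$.

If $u,v$ are polynomials in $z_2,\dots,z_w$, then
$$[u\partial_1,z_1^2\partial_1]=2uz_1\partial_1,\qquad [v\partial_1,uz_1\partial_1]=uv\,\partial_1.$$
By induction all fields $u\partial_1$ and $uz_1\partial_1$ lie in $\mathcal V$, and likewise for the other coordinates. Next,
$$[z_1^k\partial_2,z_2\partial_1]=z_1^k\partial_1-kz_1^{k-1}z_2\partial_2,$$
so $z_1^k\partial_1\in\mathcal V$. The linear conjugates of these fields span all polynomial fields. ∎

Applying the lemma to $(q,p)\mapsto(q+t\,g(p),p)$ recovers the universality of every width $w>n$.

## 6 Characterizing networks by a triple linking number

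Let $C_m$ be the space of triples $(z_1,z_2,z_3)$ of distinct points in $\mathbb R^m$, where $m\ge3$. Let $M$ be a closed oriented manifold. A map $\Gamma:M\to C_m$ is *pairwise unlinked* if each map $(z_i-z_j)/|z_i-z_j|:M\to S^{m-1}$ is zero on $H^{m-1}(\,\cdot\,;\mathbb Z)$.

Suppose also that $\dim M=2m-3$. Fix a unit vector $\nu$, write $\bar z$ for the projection of $z$ to $\nu^\perp$, and perturb $\Gamma$ to be smooth and generic. Let $Z_{ij}\subset M$ be the set where $z_i-z_j$ is a positive multiple of $\nu$. It is a null-homologous closed submanifold of dimension $m-2$, co-oriented by $\bar z_i-\bar z_j$.

Triples on a line parallel to $\nu$ have codimension $2m-2$, so $\Gamma$ misses them. The following linking numbers in $M$ are therefore defined:
$$\mu(\Gamma)=\operatorname{lk}(Z_{12},Z_{13})-\operatorname{lk}(Z_{12},Z_{23})-\operatorname{lk}(Z_{32},Z_{13}).$$

**Lemma 4.** *The integer $\mu$ is invariant under homotopy and under the action of $O(m)$ on $C_m$. Suppose that $\Gamma=\Gamma'\circ\rho$, where $\rho:M\to M'$ is a map of closed connected oriented manifolds and $\Gamma'$ is pairwise unlinked. Then $\mu(\Gamma)=\deg(\rho)\,\mu(\Gamma')$ if $\dim M'=\dim M$, and $\mu(\Gamma)=0$ if $\dim M'<\dim M$.*

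*Proof.* During a generic homotopy, each linking number changes by the intersection number of the two traces, up to a sign depending only on $m$. The traces of $Z_{12}$ and $Z_{13}$ meet when the three points lie on a line parallel to $\nu$, in descending order $1,2,3$ or $1,3,2$. The first order gives exactly the intersections for the second term, and the other gives those for the third term.

The signs of these intersections are the local degrees of
$$(\bar z_1-\bar z_2,\ \bar z_1-\bar z_3),\qquad(\bar z_1-\bar z_2,\ \bar z_2-\bar z_3),\qquad(\bar z_3-\bar z_2,\ \bar z_1-\bar z_3).$$
These maps differ by shears of determinant one, so the changes cancel.

Rotations are homotopic to the identity. A reflection fixing $\nu$ reverses the co-orientation of every $Z_{ij}$, and so preserves each linking number.

For the last statement, pull back from $M'$ both the cycles and the chains that they bound. Intersection numbers are multiplied by the degree. If $\dim M'<2m-3$, the chains and cycles are generically disjoint. ∎

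Write $\mathbb R^m=\mathbb R^{m_1}\times\mathbb R^{m_2}\times\mathbb R^{m_3}$, with $m_1\ge1$ and $m_2,m_3\ge2$, and use coordinates $(\xi_1,\xi_2,\xi_3)$. The *Borromean spheres* are
$$K_i=\{\xi_i=0,\ \tfrac14|\xi_{i+1}|^2+|\xi_{i+2}|^2=1\},$$
with indices modulo $3$. We have $\dim K_i=m-m_i-1$, so $K=K_1\times K_2\times K_3$ has dimension $2m-3$. The solid ellipsoid $D_i$ bounded by $K_i$ misses $K_{i+1}$. Hence any two of the spheres can be pulled apart by a diffeotopy, and the inclusion $\beta:K\to C_m$ is pairwise unlinked.

**Lemma 5.** $\mu(\beta)=\pm1$.

*Proof.* Take $\nu$ in the third factor. If $z_2-z_3$ were parallel to $\nu$, then $z_3$ would have $\xi_2=0$ and hence $|\xi_1|=2$. Since $|\xi_1|\le1$ on $K_2$, both $Z_{23}$ and $Z_{32}$ are empty.

For $z_1=(0,\xi_2,\xi_3)\in K_1$, let $r(z_1)$ be the unique point of $K_2$ of the form $(0,0,\xi_3-s\nu)$ with $s>0$. The other two sets are cut out transversely and are
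$$Z_{12}=\{z_1\in K_1\cap\{\xi_2=0\},\ z_2=r(z_1)\},$$
$$Z_{13}=\{z_1=(0,e,\tfrac{\sqrt3}{2}\nu),\ z_3=(0,e,0):\ |e|=1\}.$$
Fix a unit vector $e_0$. Then $Z_{12}$ bounds the set where $z_2=r(z_1)$ and the $\xi_2$-coordinate of $z_1$ is a nonnegative multiple of $e_0$. This set meets $Z_{13}$ transversely in the single point with $e=e_0$. ∎

Now fix disjoint closed round balls $B_1,B_2,B_3\subset I^n$, and closed connected oriented submanifolds $A_i\subset B_i$ of positive dimension. Assume that $X=A_1\times A_2\times A_3$ satisfies
$$\dim X=2w-4,\qquad H^{w-2}(X;\mathbb Z)=0.\tag{1}$$

Let $Y$ be the space of null-homotopic maps $X\to C_w$. By (1) and the Künneth formula, a loop in $Y$ is a pairwise unlinked map $S^1\times X\to C_w$, so it has a value of $\mu$.

This gives a homomorphism $\pi_1(Y)\to\mathbb Z$. Indeed, base the loops at a constant map with no difference $z_i-z_j$ parallel to $\nu$. In a concatenation, the cycles of each loop lie in their own copy of $(0,1)\times X$. They bound there by (1), so there are no cross terms.

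Let $\tilde Y\to Y$ be the covering defined by the kernel. The constant maps form a simply connected subspace, which we lift once and for all. A path $\gamma$ starting at a constant map then determines a point $[\gamma]\in\tilde Y$. Two points of one fiber have an integer difference, which is zero only if they are equal. By Lemma 4, the formula $O[\gamma]=[O\gamma]$ defines a continuous action of $O(w)$ on $\tilde Y$ that preserves differences.

Let $\Phi_0(x_1,x_2,x_3)=(\iota x_1,\iota x_2,\iota x_3)$. Let $\gamma_0$ be the path to $\Phi_0$ that inflates each $A_i$ radially from the center of $B_i$. Let $Y^<\subset Y$ be the set of maps whose three heights are everywhere strictly increasing. This set is convex, so each of its points has a *preferred lift*, given by a segment from any constant map in $Y^<$.

For a continuous injection $G:\mathbb R^w\to\mathbb R^w$ with $G\Phi_0\in Y^<$, define
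$$h(G)=[G\gamma_0]-(\text{preferred lift of }G\Phi_0).$$
This integer is unchanged by perturbations of $G$ that are small on the sets $\iota(B_i)$.

Call a network *ordered* if $G_N\Phi_0\in Y^<$. In the next two lemmas, activation layers may apply any continuous non-decreasing functions, and these may vary continuously in the locally uniform topology.

**Lemma 6.** *Every ordered network has an integer $h(N)$ that is constant along deformations through ordered networks. If all layers are injective, then $h(N)=h(G_N)$.*

*Proof.* First suppose that $O\in O(w)$ fixes $\Phi\in Y$. We claim that it fixes every lift $\tilde\Phi$. The function $O\mapsto O\tilde\Phi-\tilde\Phi$ is a continuous homomorphism from the stabilizer of $\Phi$ to $\mathbb Z$. The stabilizer is compact, so the homomorphism is zero.

Let $R$ be a layer such that $R\Phi$ still takes values in $C_w$. We define the *transport* of a lift of $\Phi$ to a lift of $R\Phi$.

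Suppose first that $R$ is monotone, in the sense that $\langle Rz-Rz',z-z'\rangle\ge0$ for all $z,z'$. Then $R_t=(1-t)\,\mathrm{id}+tR$ is injective for $t<1$. So $R_t\Phi$, $0\le t\le1$, is a path in $Y$, and we lift it. This covers activation layers, translations and positive semidefinite matrices.

Write a general matrix as $PO$, with $P$ symmetric positive semidefinite and $O$ orthogonal. Apply $O$ to the lift and then transport by $P$. For an affine layer, follow this by transport through its translation.

The factor $P$ is unique, but $O$ is not when the matrix is singular. If $PO=PO'$, then $U=O'O^{-1}$ satisfies $PU=P$. Transposing gives $UP=P$. Thus $U$ commutes with every $P_t$, and the two transported lifts differ by the action of $U$. Since $U$ fixes $PO\Phi$, the first paragraph shows that they agree.

Transport depends continuously on the layer and the lift. For monotone maps this is continuity of path lifting. For matrices, $P$ varies continuously. Along any convergent sequence of matrices, every subsequence has a further subsequence on which the orthogonal factors converge, and their limit is an orthogonal factor of the limiting matrix. Independence of $O$ now gives continuity.

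In an ordered network the images of the $A_i$ are disjoint after every layer, since their outputs differ. We can therefore transport $[\gamma_0]$ through all the layers. Let $h(N)$ be the difference between the result and the preferred lift of $G_N\Phi_0$. It is continuous and integer-valued, and identity layers do not affect it.

Finally, let $R$ be monotone and injective. The homotopy $R_t\gamma(s)$ shows that transport takes $[\gamma]$ to $[R\gamma]$. This proves the last statement. ∎

**Lemma 7.** *If $N$ is ordered and $\max_{B_1}F_N<\min_{A_3}F_N$, then $h(N)=0$.*

*Proof.* Perturb the affine layers to be invertible, and add a small positive multiple of the identity to each activation. Then $G=G_N$ is injective and $h(N)=h(G)$.

Let $\Psi(r_1,r_2,r_3)\in Y$ be the map that scales each $A_i$ by $r_i\in[0,1]$ about the center of $B_i$ and then applies $G\iota$. Choose a point $\zeta$ higher than all of $G\iota(I^n)$. Let $\Psi'(r_1,r_2)$ be $\Psi$ with its third component replaced by the constant $\zeta$.

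By hypothesis, the segment from $\Psi(r,1,1)$ to $\Psi'(r,1)$ lies in $Y$ for every $r$. For $r=1$ it lies in $Y^<$. Hence $h(G)$ is the value of $\mu$ on the path
$$\Psi(0,0,0)\to\Psi(0,1,1)\to\Psi'(0,1)\to\Psi'(1,1)\to\Phi_1,$$
closed up through constant maps. Here $\Phi_1\in Y^<$ is a constant map with third component $\zeta$.

At $\Psi'(0,1)$, insert a detour to the constant map $\Psi'(0,0)$ and back. The loop splits into one loop that does not depend on $x_1$ and one that does not depend on $x_3$. Both have $\mu=0$ by Lemma 4. ∎

## 7 Constructing traps below the threshold

Assume that $5\le w\le\lceil3n/2\rceil$. Then $3\min(n-1,w-3)\ge2w-4$, so there are integers
$$d_1+d_2+d_3=2w-4,\qquad 2\le d_i\le\min(n-1,w-3).$$

Let $\Omega\subset I^n$ be any open round ball, and let $U\subset\mathbb R^w$ be the ball with the same center and radius as $\iota(\Omega)$. Choose the $B_i$ inside $\Omega$, and let $A_i\subset B_i$ be a round sphere of dimension $d_i$. Condition (1) holds because $d_i<w-2<d_i+d_j$ for $i\ne j$.

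**Lemma 8.** *Some diffeotopy supported in $U$ ends at a map $H$ with $h(H)\ne0$ such that $\pi H\iota$ takes constant values $0,\delta,2\delta$ on $A_1,A_2,A_3$, where $\delta>0$.*

*Proof.* Take Borromean spheres in $\mathbb R^w$ with
$$m_1=w-2-d_1,\qquad m_2=w-1-d_2,\qquad m_3=w-1-d_3,$$
and scale them into $U$. Their dimensions are $d_1+1,d_2,d_3$. Identify $A_2,A_3$ with $K_2,K_3$ by affine maps.

Let $A_1$ sweep through the sections of $K_1$ by parallel hyperplanes, from a tiny section near one pole to a tiny section near the other. Choose the poles outside $D_2\cup D_3$. The initial link is then trivial: shrinking $K_2$ within $D_2$ toward a point outside $D_3$ makes the three flat disks disjoint.

Take a thin contractible neighborhood of an arc in $K_1$ between the poles, disjoint from $K_2\cup K_3$. We may assume that it contains both tiny sections and their flat disks. By the disk theorem we can return $A_1$ to its initial position within this neighborhood.

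This gives a loop $L$ of links. The resulting map $S^1\times A_1\to\mathbb R^w\setminus(K_2\cup K_3)$ is homotopic to a map onto $K_1$ of degree $\pm1$. Lemmas 4 and 5 give $\mu(L)=\pm1$.

Use the disk theorem to move the spheres $\iota(A_i)$ to the initial link of $L$, and from there to round spheres at heights $0,\delta,2\delta$. Do this once directly and once with $L$ inserted in the middle. Extend both isotopies to diffeotopies supported in $U$.

For any diffeotopy $H_t$, the lift $[H_1\gamma_0]$ is represented by $\gamma_0$ followed by the path $H_t\Phi_0$. The two values of $h$ therefore differ by $\pm1$, and one of them is nonzero. ∎

The next lemma holds for any non-decreasing $\varphi$ and any $A_i$ satisfying (1).

**Lemma 9.** *Let $0<2a<b$. Let $F_*$ be a uniform limit of functions computed by ordered networks with $h\ne0$. Suppose that, for some constant $r$, it equals $r$, $r+2b$ and $r+4b-a$ on $A_1$, $A_2$ and $A_3$, and is at most $r+4b-a$ on $B_1$. Then there are a target with $|f-F_*|\le a$ and a network with error below $2a$ on whose $b$-valley $E\ge a$.*

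*Proof.* Let $\chi:I^n\to[-1,1]$ be continuous and equal to $-1$ on $B_1$, $0$ on $A_2$ and $1$ on $A_3$. Put $f=F_*+a\chi$. Some network with $h\ne0$ has error below $2a$.

The values of $f$ on $A_1,A_2,A_3$ increase in steps of at least $2b$. So every network with $E<b$ is ordered, and $h\ne0$ throughout the valley by Lemma 6.

The value of $f$ on $A_3$ exceeds its maximum on $B_1$ by at least $2a$. So every network with $E<a$ has $h=0$ by Lemma 7. ∎

*Proof of Theorem 1(a).* Let $g$ be a smooth function on $\mathbb R^n$ that is constant on some ball $\Omega\subset I^n$. Such functions are dense in $C(I^n)$. Regard $g$ as a function of the first $n$ coordinates of $p$.

Take $H$ from Lemma 8. Choose a smooth non-decreasing $\psi:\mathbb R\to[0,4b-a]$ taking $0,\delta,2\delta$ to $0,2b,4b-a$. For $\varepsilon>0$, the map
$$S_\varepsilon(q,p)=(\psi(q)+\varepsilon q+g(p),\ p)$$
is joined to the identity by a straight-line diffeotopy. Since $g$ is constant on $U$, this diffeotopy keeps $H\Phi_0$ in $Y^<$. Thus $h(S_\varepsilon H)=h(H)\ne0$.

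By Lemma 3 and a small perturbation, networks with injective layers approximate $S_\varepsilon H$. By Lemma 6, sufficiently close ones have $h\ne0$. Letting $\varepsilon\to0$ shows that Lemma 9 applies to
$$F_*=g+\psi\circ\pi H\iota.$$
It gives a target with $|f-g|\le4b$. The choice $g=0$, $b=1/4$ proves that the width has high barriers.

Now take $b$ small and $a=b/4$. For any target within $a/2$ of $f$, the same network has error below $5a/2$, and the error is at least $a/2$ on its $(7a/2)$-valley. The union of these neighborhoods is the required dense open set. ∎

## 8 Escaping valleys above the threshold

Assume now that $2w\ge3n+6$ and that $\varphi$ is flexible and strictly increasing. After a small deformation, the affine layers of the given network $N$ are invertible. Put $W=G_N$ and $F=F_N$. The map $W$ is injective and locally Lipschitz. Each layer is an open map and is a local $C^1$ diffeomorphism on a dense open set, so the same is true of $W$.

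Choose a point $v$ of that set outside $\iota(\mathbb R^n)$, and define
$$\kappa(x,t)=(1-t)\iota(x)+tv.$$
This is a smooth embedding for $t<1$. Let $D=\kappa(I^n\times I)$ be the resulting cone.

For a polynomial map $\omega:\mathbb R^w\to\mathbb R^{w-1}$ of degree at most five, put $W_\omega=W+(0,\omega\circ W)$. If $\omega$ is small, we can cut it off away from $W(D)$ and write $W_\omega=J\circ W$ on $D$. Here $J$ is the end of a diffeotopy that preserves heights.

A *vertical pair* is an unordered pair of distinct points of $D$ whose images under $W_\omega$ have the same $p$-coordinate. For $t<1$ we call $x$ the *shadow* of $\kappa(x,t)$. We say that a vertical pair *joins* its two shadows.

**Lemma 10.** *For almost every small $\omega$:*

1. *Some neighborhood of $v$ contains no point of a vertical pair.*
2. *Distinct vertical pairs are disjoint.*
3. *No two distinct vertical pairs join the same shadows.*
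4. *There are no three distinct vertical pairs joining $x_0$ to $x_1$, $x_1$ to $x_2$ and $x_2$ to $x_3$.*

*Proof.* Suppose that $l$ independent affine equations in $\omega$ depend in a locally Lipschitz way on $k<l$ real parameters. Then almost every $\omega$ satisfies them for no value of the parameters. Indeed, we can locally solve for $l$ coefficients of $\omega$ in terms of the parameters and the other coefficients. The exceptional set is then a countable union of Lipschitz images of sets of lower dimension.

The values of $\omega$ at six distinct points can be prescribed independently, so this principle applies to the following configurations. In the last two rows we may assume that the pairs are disjoint, by the second row.

| Configuration | Parameters | Equations |
|---|---|---|
| A vertical pair containing $v$ | $n+1$ | $w-1$ |
| Three points with the same $p$-coordinate | $3n+3$ | $2(w-1)$ |
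| Two pairs as in statement 3 | $2n+4$ | $2(w-1)$ |
| Three pairs as in statement 4 | $4n+6$ | $3(w-1)$ |

Since $2w\ge3n+6$, every row has more equations than parameters. This proves statements 2, 3 and 4.

Consider the $p$-coordinate of $W_\omega$ on the affine span of $D$. As $\omega$ varies, its derivative at $v$ takes every value in the space of linear maps $\mathbb R^{n+1}\to\mathbb R^{w-1}$. It is therefore injective for almost every $\omega$, and the $p$-coordinate is then injective near $v$. Statement 1 follows from this, the first row and compactness. ∎

*Proof of Theorem 1(b).* Fix $\omega$ as in Lemma 10, and fix $\varepsilon>0$. Choose $T<1$ so that no point $\kappa(x,T)$ belongs to a vertical pair. From now on we consider only pairs in $\kappa(I^n\times[0,T])$.

The two points of a vertical pair have images of different heights. Let $x$ be the shadow of the lower one and $x'$ that of the upper one. Call the pair *rising* if $F(x')\ge F(x)+\varepsilon$, and *falling* if $F(x')\le F(x)-\varepsilon$. Each kind forms a compact set, because its two shadows stay apart.

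Let $\Sigma\subset I^n$ be the compact set of all shadows of falling pairs. By statements 3 and 4, no rising pair has both shadows in $\Sigma$. By compactness, the same holds for some open neighborhood $\Sigma'$ of $\Sigma$. Choose a smooth $\tau:\mathbb R^n\to[0,T]$ equal to $0$ on $\Sigma$ and to $T$ outside $\Sigma'$. Define
$$\tau_s=\begin{cases}s\tau,&0\le s\le1,\\ \tau+(s-1)(T-\tau),&1\le s\le2,\end{cases}$$
$$(q_s(x),p_s(x))=W_\omega\big(\kappa(x,\tau_s(x))\big).$$

The graphs $\{\kappa(x,\tau_s(x))\}$ have three properties.

- For $s\le1$ the graph contains no falling pair. Both points of such a pair would have $t=0$, where the height equals $F$.
- For $s\ge1$ it contains no rising pair. One point of such a pair would have $t=T$.
- For $s=2$ it contains no vertical pair, so $p_2$ is injective.

We claim that there are smooth functions $g(s,p)$ and $\lambda(s,p)>0$, equal to $0$ and $1$ at $s=0$, such that
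$$F_s(x)=g(s,p_s(x))+(1-s)\,\lambda(s,p_s(x))\,q_s(x)$$
satisfies $|F_s-F|<\varepsilon$ for all $s\in[0,2]$.

First fix $(s,p)$. By statement 2, at most two points $x$ have $p_s(x)=p$. If there are fewer than two, or their values of $F$ differ by less than $\varepsilon$, take $\lambda$ small and choose $g$ accordingly. Otherwise $s\ne1$, and the pair is rising if $s<1$ and falling if $s>1$. The affine function of $q$ that interpolates $F$ then has a slope of the same sign as $1-s$, as required.

By compactness of $I^n$, the chosen constants also work near $(s,p)$. For small $s$, the constants $(0,1)$ work for all $p$. The conditions on $(g,\lambda)$ are convex, so a partition of unity proves the claim.

Since $p_2$ is injective, there is a smooth function $k$ with $|k\circ p_2-(f-F_2)|<\varepsilon$. Continue the path $F_s$ by $F_2+r\,k\circ p_2$ for $0\le r\le1$. The error stays below $E(N)+\varepsilon$ throughout and ends below $\varepsilon$.

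It remains to follow this path with networks. Extend the isotopy $x\mapsto\kappa(x,\tau_s(x))$ to a diffeotopy $H_s$. Then $F_s$ is the height obtained by applying to $\iota(x)$, in order, the maps
$$H_s,\quad W,\quad J,\quad (q,p)\mapsto(\lambda q,p),\quad (q,p)\mapsto((1-s)q,p),\quad (q,p)\mapsto(q+g,p).$$
We switch on $J$ first, which does not change the output, and we add $rk$ to $g$ at the end. The fifth map is an affine layer that starts at the identity and is singular at $s=1$. Apart from it and $W$, every factor is a diffeotopy. Lemma 3 replaces these factors by paths of networks that start from identity layers, with as small a change in the output as we wish. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

## 9 Other activation functions

Lemma 3 does not cover ReLU, so we need another way to obtain $h\ne0$. We use the following theorem of Hanin and Sellke [8]. Every continuous real function on a compact subset of Euclidean space is a uniform limit of functions obtained from an affine function by repeatedly taking the maximum or minimum with another affine function.

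To *overwrite* a coordinate is to replace it by a continuous function of the other $w-1$ coordinates. The maximum and minimum of $q$ and an affine function $\ell$ are $\ell\pm\mathrm{ReLU}(\pm(q-\ell))$. So any overwrite can be approximated on compact sets by layers that change only that coordinate.

*Proof of Theorem 2(a).* We begin with two observations about overwrites.

First, using $q$ as temporary storage, we can replace one coordinate of $p$ by any continuous function of $p$. A compactly supported diffeomorphism that is $C^1$-close to the identity is a composition of $w-1$ such changes. So we can approximately apply to $p$ the end of any compactly supported diffeotopy of $\mathbb R^{w-1}$.

Second, suppose that the coordinates retained in an overwrite already separate the images of $A_1,A_2,A_3$. The maps with those retained coordinates form a convex subset of $Y$. Each layer used is joined to the identity by a segment of layers that change only the overwritten coordinate. By continuity, transport through the overwrite is the lift of the straight segment between its ends.

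Now put $m=w-2\ge9$. Since $2w\le3n+1$, we can choose Borromean spheres $K_i\subset\mathbb R^m$ of dimensions $k_i\le\min(n-2,m-4)$. Then $k_i+k_j\ge m+1$ for $i\ne j$, so $K$ has no cohomology in degrees $m-3,\dots,m$. Write points of $\mathbb R^m$ as $(y,u)\in\mathbb R^{m-1}\times\mathbb R$. Rotate the spheres so that forgetting $u$ is injective on each $D_i$.

A family of links in $\mathbb R^m$, indexed by $\theta\in S^1$, has a *spun link* in $\mathbb R^{w-1}$. Its coordinates are $p=(\hat p,u)$, where
$$\hat p=(e^{y_1}\cos\theta,\ e^{y_1}\sin\theta,\ y_2,\dots,y_{m-1}).$$
Spin three round spheres of dimensions $k_i$ in $\mathbb R^{n-1}\times0$, placed far apart in the $y_2$ direction. This gives manifolds $A_i\cong S^1\times K_i$ in disjoint round balls of $\mathbb R^n$. We may assume that the balls lie in $I^n$, since the first layer can undo a rescaling. The product $X=(S^1)^3\times K$ satisfies (1).

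Let $c_i(\theta)=\cos(\theta-2\pi i/3)$. For $i\ne j$ we have $c_i=c_j$ at two angles, which gives six distinct angles in all. Near each of them, run a diffeotopy that pulls $K_i$ and $K_j$ apart, and then run it backward. We obtain a family of links $\beta^\theta$ in which components $i$ and $j$ are separated by a hyperplane $\{y_2=\text{const}\}$ whenever $c_i(\theta)=c_j(\theta)$.

A network can approximate the spun link of this family in three steps.

1. Use the disk theorem to move the round spheres to the spheres $\{(y,i):(y,u)\in K_i\}$, and spin this isotopy.
2. Replace the last coordinate $i$ by $u$, which is a continuous function on the spun link.
3. Follow the isotopy from the constant family $\beta$ to the family $\beta^\theta$.

Let $c$ equal $c_i(\theta)$ on $A_i$, and let $\ell$ equal $(i-2)/2$ on $A_i$. Overwrite $q$ by $\ell$ to obtain an ordered network $N_1$. Obtain $N_2$ by three further overwrites:
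$$(\ell,\hat p,u)\to(c,\hat p,u)\to(c,\hat p,\ell)\to(\ell,\hat p,\ell).$$
At each step the retained coordinates separate the components and determine the new value. For the middle step, this is the defining property of $\beta^\theta$. If the approximations are close enough, the second observation gives
$$h(N_2)-h(N_1)=\mu(L),$$
where $L$ is the closed polygon in $Y$ with these four vertices.

To compute $\mu(L)$, take $\nu$ in the $y_3$ direction, and make $\beta^\theta$ generic by a small rotation. The sets $Z_{ij}$ miss the second side by the choice of $\beta^\theta$. They miss the third and fourth sides because one coordinate equals $\ell$ there.

On the first side, with parameter $t$, the set $Z_{ij}$ is defined by three conditions: $\theta_i=\theta_j=\theta$, equality of the heights $(1-t)\ell+tc$ of components $i$ and $j$, and membership in $Z_{ij}(\beta^\theta)\subset K$. The three heights at a common angle $\theta$ sum to zero. As $(t,\theta)$ varies they fill a round disk in the plane of such triples, bijectively for $t>0$. The second condition defines a diameter $\Delta_{ij}$ of this disk, and the three diameters meet only at its center $(t_0,\theta_0)$.

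Thus $Z_{12}$ is the product of the $\theta_3$-circle with a cycle of codimension $m-1$ in $\operatorname{int}\Delta_{12}\times K$. This cycle bounds a compact chain there, because $H^{m-2}(K)=0$. The product of that chain with the circle can meet $Z_{13}$ only over the center, with all three angles equal. Over the center, the chain restricts to a chain in $K$ bounded by $Z_{12}(\beta^{\theta_0})$.

So the first term of $\mu(L)$ equals the first term of $\mu(\beta^{\theta_0})$ up to sign. The same argument applies to the other two terms. The sign is the same in all three cases, because the equations in the angles and heights differ by the shears in Lemma 4. Hence $\mu(L)=\pm1$ by Lemma 5.

One of $N_1,N_2$ therefore has $h\ne0$. Call it $N$, and put $b=1/4$. Choose a continuous $\psi:\mathbb R\to[0,4b-a]$ equal to $0$, $2b$ and $4b-a$ on the three sets $F_N(A_i)$. Overwriting $u$ by $\psi(q)$, and then $q$ by $u$, follows segments in $Y^<$ and preserves $h$. Lemma 9 applied to $F_*=\psi\circ F_N$ completes the proof. ∎

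For a non-monotone activation function, the ordinary linking number already gives an obstruction.

*Proof of Theorem 2(b).* Choose round spheres $A_i\subset B_i$, $i=1,2$, in disjoint balls, with dimensions between $1$ and $n-1$ that sum to $w-1$. If $\max_{A_1}F_N<\min_{A_2}F_N$, then the images of the spheres are disjoint after every layer. They therefore have a linking number, the degree of the map $A_1\times A_2\to S^{w-1}$.

Call such a network *tangled* if some activation layer changes this number. Tangled networks stay tangled under deformations that keep the two ranges of outputs apart. If $\max_{B_1}F_N<\min_{A_2}F_N$, then all the linking numbers vanish, so $N$ is not tangled.

To construct a tangled network, use the disk theorem to put $A_i$ at height $i$, so that the two $p$-projections are round spheres meeting transversely in exactly two points $p^+,p^-$. The maps $(q,p)\mapsto(g(p)+\lambda(p)q,\,p)$ with $\lambda>0$ are ends of diffeotopies. They can give the spheres any heights over $p^+$ and $p^-$ that respect the current orders.

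Since $\varphi$ is not monotone, there are $r<r'$ with $\varphi(r)>\varphi(r')$, and $s<s'$ with $\varphi(s)<\varphi(s')$. Give $(A_1,A_2)$ the heights $(r,r')$ over $p^+$ and $(s,s')$ over $p^-$, and apply $\varphi$ to $q$. Exactly one crossing is reversed, so the linking number changes from $0$ to $\pm1$.

Now give them the heights $(r',r)$ and $(s,s')$, and apply $\varphi$ again. Then $A_2$ is above $A_1$ at both crossings. One more map of the form above brings the height close to $0$ on $A_1$ and close to $1$ on $A_2$. To find it, choose $\lambda$ to give the correct gaps at $p^\pm$, solve for $g$ on the two projected spheres, and extend and smooth $g$.

Finally, compose with a non-decreasing function of the height that takes values in $[0,\frac12-a]$ and sends the two spheres to the two ends of this interval. By Lemma 3, the resulting function $F_*$ is a uniform limit of functions of tangled networks.

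Put $f=F_*+a\chi$, where $\chi$ is continuous, $|\chi|\le1$, $\chi=-1$ on $B_1$ and $\chi=1$ on $A_2$. Some tangled network has $E<2a$. Its whole $\frac14$-valley is tangled, and no network with $E<a$ is tangled. ∎

## 10 Conclusion

For the strictly increasing activation functions considered here, one neuron beyond the input dimension removes every constraint on what a deep network can approximate. About $n/2$ further neurons are needed, and suffice, to remove every bad valley that survives deepening. Between these widths, networks carry a conserved integer that no amount of depth can change.

Theorem 1 leaves open the widths $\lceil3n/2\rceil+1$ and $\lceil3n/2\rceil+2$, as well as widths below five. For ReLU and for non-monotone activations we have proved only that traps exist, without a matching upper bound. All the results concern the uniform error and the existence of paths. They do not say how often gradient descent enters a trap, or how high the barriers are for an averaged loss.
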